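\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\sloppy

\title{Best Possible Convergence Rates for Policy Selection in Constrained
Markov Decision Processes with Chosen Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We determine how quickly an optimal feasible policy can be selected from a given
finite set in a finite discounted constrained Markov decision process. The
algorithm chooses the random numbers fed to a measurable simulator with finitely
many reward and cost values, and all rates are asymptotic for a fixed simulator.
If the error probability must be at most $\delta$ on every simulator, the least
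expected number of calls is asymptotic to $\ln(1/\delta)/\Gamma$, for an explicit
$\Gamma$ that does not depend on how the process is simulated. When the optimal
policy is unique and strictly feasible, $1/\Gamma$ has a bound that is free of the
numbers of states and actions and linear in the inverse gaps, whereas independent
sampling can require their squares. With a fixed budget, one algorithm converges
faster than every exponential if some optimal policy is strictly feasible, and at
any prescribed subexponential rate otherwise. Under a support condition on the
costs, no consistent algorithm improves either statement. In particular, no
algorithm converges exponentially on all simulators.
\end{abstract}

\begin{IEEEkeywords}
constrained Markov decision processes, simulation, lower bounds, error exponent,
stratified sampling, sequential testing
\end{IEEEkeywords}

\section{Introduction}

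Let a constrained Markov decision process (CMDP)~\cite{altman} have a finite state
set $X$, finite nonempty action sets $A(x)$, and a fixed initial state $x_0$. Its
next state, reward and cost are produced by
\[
 (x_{t+1},r_t,c_t)=g(x_t,a_t,w_t),\qquad t=0,1,2,\ldots,
\]
from independent uniform numbers $w_t\in[0,1]$. Rewards and costs lie in finite
sets $\mathcal R,\mathcal C\subset[0,1]$ with $0,1\in\mathcal C$. Write
$S=\{(x,a):a\in A(x)\}$ for the set of pairs and
$\Y=X\times\mathcal R\times\mathcal C$ for the set of outcomes.
A \emph{simulator} is any Borel map $g:S\times[0,1]\to\Y$. Its \emph{law} is
$P(s,y)=|\{w:g(s,w)=y\}|$, where $|\cdot|$ denotes Lebesgue measure (and, for
finite index sets, cardinality). The law is the CMDP itself, and a simulator is
one of its many implementations.

Given $\gamma,\beta\in(0,1)$, a stationary deterministic policy $\pi$ has value
and constraint value
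\[
 V^\pi=(1-\gamma)\sum_{t\ge0}\gamma^tE^\pi[r_t],\qquad
 J^\pi=(1-\beta)\sum_{t\ge0}\beta^tE^\pi[c_t].
\]
We write $V^\pi(Q)$ and $J^\pi(Q)$ for these quantities under another law $Q$.
Fix a nonempty finite set $\Pi$ of such policies and a level $K\in(0,1)$.
A policy is \emph{feasible} if $J^\pi\le K$, and $P$ is \emph{solvable} if $\Pi$
contains a feasible policy. The set $\Opt(P)$ of correct answers then consists of
the feasible policies in $\Pi$ of largest value. For unsolvable $P$ we put
$\Opt(P)=\{\bot\}$. A solvable law is \emph{binding} if $J^\pi=K$ for every
$\pi\in\Opt(P)$.

An algorithm knows all of these data except $g$ and its law. In one \emph{call}
it chooses $(s,w)$ and observes $g(s,w)$. Its calls, its decision to stop and its
answer are Borel functions of its internal randomness and of the earlier outcomes.
We count calls only, and use two criteria.
\begin{itemize}
\item A \emph{fixed-budget} algorithm is given $T$, makes at most $T$ calls, and
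answers wrongly with probability $\err_T(g)$. It is \emph{consistent} if
$\err_T(g)\to0$ for every $g$.
\item A \emph{fixed-confidence} algorithm is given $\delta\in(0,1)$ and makes
$\tau_\delta\le\infty$ calls. On every simulator, the probability that it stops
with a wrong answer must be at most $\delta$.
\end{itemize}

This selection problem was studied by Chang~\cite{chang}, who adapted two
strategies for sleeping experts and bandits. For one of them,
follow-the-awake-leader (FTAL), he states almost-sure convergence at an
exponential rate, with an exponent quadratic in the gaps. His algorithms generate
the numbers $w_t$ themselves and always draw them independently. We ask for the
best rates when that choice is left to the algorithm and nothing beyond
measurability is assumed about $w\mapsto g(s,w)$. Our upper bounds use this
freedom. Our lower bounds also cover algorithms that do not use it.

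For a fixed budget, the exponential rate turns out to separate two cases. Given
any $1\le b_T=o(T)$, a stratified version of FTAL has $\err_T\le e^{-b_T}$
eventually on every simulator, and $T^{-1}\ln\err_T\to-\infty$ whenever the law is
not binding (Theorem~\ref{thm:upper}). Conversely, fix a consistent algorithm and
a solvable law satisfying the support condition~(\ref{eq:support}) below. No
prescribed superexponential rate holds on all simulators of that law. If the law
is binding, then on some simulator of it no exponential rate holds
(Theorem~\ref{thm:lower}).

For fixed confidence we obtain the exact constant. For a law $Q$ put
\[
 \ell_Q(s,y)=\max\Bigl\{0,\ \ln\frac{P(s,y)}{Q(s,y)}\Bigr\}\in[0,\infty],
 \qquad (s,y)\in\supp P.
\]
For an answer $i\in\Pi\cup\{\bot\}$ let $W_i=\{Q:i\notin\Opt(Q)\}$, and define
\begin{equation}\label{eq:gamma}
 \Gamma(P)=\max_i\ \sup_q\ \inf_{Q\in W_i}\ \langle q,\ell_Q\rangle .
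\end{equation}
Here $q$ ranges over probability vectors on $\supp P$, and
$\langle q,\ell\rangle=\sum q(s,y)\ell(s,y)$ with $0\cdot\infty=0$. Each $W_i$
contains a law of full support, with cost nearly always $1$ or nearly always $0$,
so $\Gamma(P)<\infty$. Theorem~\ref{thm:conf} shows that the best limit of
$E[\tau_\delta]/\ln(1/\delta)$ is $1/\Gamma(P)$ on every simulator of $P$, and
that one algorithm attains it on all simulators. If the optimal policy is unique
and strictly feasible, $1/\Gamma$ is bounded by a sum of inverse gaps, with no
squares and no dependence on $|S|$ (Theorem~\ref{thm:explicit}). For a single
infeasible policy in a CMDP with a cost-free absorbing state, $\Gamma$ is exactly
the rate at which trajectories would have to be killed to make the policy feasible.

The sharp results on selection that we know of concern independent samples.
Large-deviation exponents were derived in~\cite{glynn} and, with stochastic
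constraints, in~\cite{hunter}; see~\cite{liwan} for recent work on adaptive
allocation. Formulas of the sup--inf type go back to Chernoff~\cite{chernoff}.
They are known for bandits~\cite{gk}, for problems with several correct
answers~\cite{dk}, for constrained selection~\cite{zhu}, and, as a lower bound,
for MDPs with a generative model~\cite{marjani}. In these formulas the algorithm
distributes its effort over pairs or arms and gains a Kullback--Leibler
divergence. In~(\ref{eq:gamma}) it distributes its effort over \emph{outcomes}
too, and negative log-likelihood ratios are dropped. Taking $q(s,\cdot)$
proportional to $P(s,\cdot)$ shows that $\Gamma$ is never smaller than its
Kullback--Leibler counterpart. Their ratio is unbounded
(Section~\ref{sec:explicit}).

Several of our tools come from elsewhere. Control of the random numbers of an MDP
simulator underlies the method of Ng and Jordan~\cite{pegasus}. Sampling one point
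per box is due to Haber~\cite{haber}, and variance $o(1/n)$ for every fixed
square-integrable function is known in randomized quadrature~\cite{owen}.
Vanishing slacks are standard for deciding hypotheses about a mean almost
surely~\cite{cover,dembo}. Our lower bounds use random integrands, as did
Bakhvalov~\cite{bakhvalov}, and Theorem~\ref{thm:lower} is in the spirit of the
slow-rate results of~\cite{devroye}. Our stopping rule is a test by betting; such
tests were combined with weighted sampling in~\cite{shekhar}. The path
distribution in Lemma~\ref{lem:tilt} is a tilted form of zero-variance importance
sampling, whose adaptive use in Markov chains is studied in~\cite{kollman}.

\section{Algorithms}
\label{sec:algo}

The fixed-budget algorithm keeps the two stages of FTAL: it estimates the feasible
set and then picks the leader within it. It stratifies the random numbers, uses
fewer trajectories for later periods, and relaxes the constraint by a vanishing
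amount. For $n=2^k$, let $\mathcal B_{d,n}$ be the partition of $[0,1]^d$ into $n$
congruent boxes obtained by halving all boxes $k$ times, cycling through the
coordinates.

\medskip
\noindent\textbf{Stratified Follow-The-Awake-Leader (SFTAL)}
\begin{itemize}
\item[1.] \textbf{Initialization:} Given $T$ and $b_T$, set
$\sigma_T=(b_T/T)^{1/4}$. For $t\ge0$ let $n_t$ be the largest of
$0,1,2,4,8,\ldots$ that does not exceed $T/(2|\Pi|(t+1)^3)$.
\item[2.] \textbf{Simulation:} For each $\pi\in\Pi$ and each $t$ with $n_t\ge1$,
draw independently one uniform point from each box of $\mathcal B_{t+1,n_t}$.
Run $\pi$ for $t+1$ steps on each point. Let $\hat r^\pi_t$ and $\hat c^\pi_t$ be
the averages of the last reward and the last cost. Both are $0$ if $n_t=0$.
\item[3.] \textbf{Estimation:} Set
$\hat V^\pi=(1-\gamma)\sum_t\gamma^t\hat r_t^\pi$,
$\hat J^\pi=(1-\beta)\sum_t\beta^t\hat c_t^\pi$, and
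$\hat\Pi=\{\pi\in\Pi:\hat J^\pi\le K+\sigma_T\}$.
\item[4.] \textbf{Selection:} Return a maximizer of $\hat V^\pi$ over $\hat\Pi$,
or $\bot$ if $\hat\Pi$ is empty.
\end{itemize}
\medskip

SFTAL makes $|\Pi|\sum_t(t+1)n_t\le(T/2)\sum_t(t+1)^{-2}\le T$ calls.

The fixed-confidence algorithm guesses which random numbers produce which outcomes
and then checks the guess. A \emph{certificate} consists of an answer $i$, a
rational $b\in(0,1]$, and a list $(s_m,B_m,y_m)$, $m=1,\ldots,n$, with $n\ge1$.
Each $B_m\subseteq[0,1]$ is a finite union of dyadic intervals with $|B_m|>0$, and
we require
\begin{equation}\label{eq:cert}
 \prod_{m=1}^n\min\Bigl\{1,\frac{Q(s_m,y_m)}{|B_m|}\Bigr\}\le b
 \qquad\text{for all }Q\in W_i .
\end{equation}
A \emph{round} of the certificate takes $n$ calls. It draws independent uniform
$w_m\in B_m$, and it is a \emph{match} if $g(s_m,w_m)=y_m$ for all $m$. Its score is
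\[
 Z=\frac12+\frac{\one\{\text{match}\}}{2b}.
\]
There are countably many certificates. Number them $j=1,2,\ldots$, and let
$\rho_j(g)=E_g[\ln Z]/n$ be the \emph{rate} of the $j$th. A \emph{track} repeats
independent rounds of one certificate and records the product of their scores.

\medskip
\noindent\textbf{Guess-And-Check (GAC)}
\begin{itemize}
\item[1.] \textbf{Initialization:} Set $\Lambda=\ln(1/\delta)$ and
$L=\max\{2,\lceil\ln\Lambda\rceil\}$. Call certificate $j$ \emph{short} if $j$, its
length $n$, and its $\ln(1/b)$ are all at most $L$.
\item[2.] \textbf{Pilot:} Run $\lceil\sqrt\Lambda\rceil$ rounds of each short
certificate. Let $\hat\jmath$ have the largest average of $(\ln Z)/n$, and let
$\hat\jmath=1$ if no certificate is short.
\item[3.] \textbf{Checking:} Start a main track for $\hat\jmath$ and a backup track
for every $j\ge1$, all with fresh randomness. The $m$th call of this step goes to
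backup $j$ if $m$ is an odd multiple of $2^{j-1}L$. It goes to the main track if
$L$ does not divide $m$.
\item[4.] \textbf{Stopping:} Stop when the main product reaches $2/\delta$ or the
product of some backup $j$ reaches $2^{j+1}/\delta$. Return the answer of that
track's certificate.
\end{itemize}

\section{Convergence Analysis}
\label{sec:conv}

Both general lower bounds rest on one lemma, which hides a random part of one
simulator inside another without changing the law of the latter. We give
$S\times[0,1]$ the product of counting and Lebesgue measure, and put
$d(g,g')=|\{g\ne g'\}|$. For a run of an algorithm, $(s_t,y_t)$, $1\le t\le\tau$,
are the pairs called and the outcomes observed.

\begin{lem}\label{lem:hide}
Let $g$ and $g_0$ be simulators with laws $P$ and $P_0$ that agree on a null Borel
set $\mathcal N$, possibly empty. Let $\kappa:S\times\Y\to[0,1]$ satisfy
$\kappa P\le P_0$ entrywise. Fix an algorithm, and let $F$ be the event that it
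stops with an answer in a given set. For every $\epsilon>0$ there is a simulator
$g'$ with law $P_0$, equal to $g_0$ on $\mathcal N$, such that
\[
 d(g',g_0)\le2(\max\kappa)\,d(g,g_0)+\epsilon,\qquad
 \Pr\nolimits_{g'}\{F\}\ge
 E_g\Bigl[\one_F\prod_{t=1}^{\tau}\kappa(s_t,y_t)\Bigr]-\epsilon .
\]
\end{lem}
\begin{IEEEproof}
Fix $\theta\in(0,1)$ and split $[0,1]$ into $M$ equal intervals. For each $(s,y)$
and each interval $I$, call $\{(s,w):w\in I,\ g(s,w)=y\}$ a piece. Select it with
probability $\theta\kappa(s,y)$, independently of the other pieces. Let $D_{s,y}$
be the union of the selected pieces with label $(s,y)$, and put
$D_s=\bigcup_yD_{s,y}$ and $D=\bigcup_sD_s$.

The variable $|D_{s,y}|$ has mean at most $\theta P_0(s,y)$ and variance at most
$1/M$. It vanishes almost surely if $P_0(s,y)=0$. The variable
$|D\cap\{g\ne g_0\}|$ has mean at most $(\max\kappa)d(g,g_0)$ and variance at most
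$|S|/M$. Let $G$ be the event that
\[
 |D_{s,y}|\le P_0(s,y)\ \text{ for all }(s,y),\qquad
 |D\cap\{g\ne g_0\}|\le(\max\kappa)d(g,g_0)+\epsilon/2 .
\]
By Chebyshev's inequality, $\Pr\{G\}\to1$ as $M\to\infty$.

On $G$ we build a simulator $g_D$ with law $P_0$ that equals $g$ on $D$. At the
pair $s$ and outside $D$, outcome $y$ must receive measure
$P_0(s,y)-|D_{s,y}|\ge0$. There $g_0$ gives it measure
$P_0(s,y)-|D_s\cap\{g_0=y\}|$. These two vectors have the same sum over $y$, and the
total excess of the second over the first is
\[
 \sum_y\bigl(|D_{s,y}|-|D_s\cap\{g_0=y\}|\bigr)^+\le|D_s\cap\{g\ne g_0\}| .
\]
Lebesgue measure has no atoms, so we can start from $g_0$ outside $D$ and reassign
this excess, leaving $\mathcal N$ untouched. The result satisfies
$d(g_D,g_0)\le2|D\cap\{g\ne g_0\}|$.

Run the algorithm on $g$ and on $g_D$ with the same internal randomness,
independent of $D$. The runs coincide if every call of the run on $g$ lies in $D$.
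Given that run, and if it stops, this has probability at least
$\prod_{t\le\tau}\theta\kappa(s_t,y_t)$, since repeated pieces only increase the
probability. Hence
\[
 E\bigl[\one_G\Pr\nolimits_{g_D}\{F\}\bigr]\ge
 E_g\Bigl[\one_F\,\theta^\tau\prod_{t=1}^\tau\kappa(s_t,y_t)\Bigr]-\Pr\{G^c\}.
\]
By monotone convergence, taking $\theta$ close to $1$ loses at most $\epsilon/2$.
Then take $M$ with $\Pr\{G^c\}<\min\{1,\epsilon/2\}$. Let $g'$ maximize
$\Pr_{g_D}\{F\}$ over the finitely many realizations of $D$ in $G$.
\end{IEEEproof}

\subsection{FTAL on the constraint boundary}

Some care is needed in comparing with~\cite{chang}, because policies with
$J^\pi=K$ invalidate two of its assertions. Let $\pi_1$ and $\pi_2$ take different
actions at $x_0$, both leading to an absorbing state with zero reward and cost. In
the first step $\pi_1$ has reward $1$ and cost $0$, while $\pi_2$ has reward $0$
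and a fair coin as its cost. Let $K=(1-\beta)/2$.

FTAL regards $\pi_2$ as feasible at iteration $N$ when at most $N/2$ of its $N$
coins show $1$. This first happens at $N=2m$ with probability
\[
 \frac1m\binom{2m-2}{m-1}4^{-m}\sim\frac{1}{4\sqrt\pi\,m^{3/2}} .
\]
FTAL then selects $\pi_2$, because it has no reward sample yet. For a large
simulation horizon and a tolerance of $K/2$, \cite[Theorem 3.2]{chang} would make
this event exponentially unlikely.

If the two rewards are exchanged, $\pi_2$ is the unique optimal policy. By
recurrence of the simple random walk it is almost surely excluded infinitely
often, for every horizon, so FTAL does not converge. The slack $\sigma_T$ restores
convergence. Theorem~\ref{thm:lower} will show that no modification restores an
exponential rate in general.

\subsection{The SFTAL algorithm performance}

\begin{lem}\label{lem:strat}
Let $\phi:[0,1]^d\to[0,1]$ be Borel. For $n=2^k$, let $\hat\phi_n$ be its average
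over independent uniform points, one from each box of $\mathcal B_{d,n}$. For every
$\epsilon>0$,
\[
 n^{-1}\ln\Pr\bigl\{|\hat\phi_n-\textstyle\int\phi|\ge\epsilon\bigr\}\to-\infty .
\]
\end{lem}
\begin{IEEEproof}
Let $\phi_n$ equal the mean of $\phi$ on each box. The partitions are nested and
generate the Borel sets, so $v_n=\int(\phi-\phi_n)^2\to0$ by martingale convergence.
The centered samples $\xi_1,\ldots,\xi_n$ are independent, lie in $[-1,1]$, and
have total variance $nv_n$. For $\theta>0$ and $|\xi|\le1$ we have
$e^{\pm\theta\xi}\le1\pm\theta\xi+e^\theta\xi^2$. Markov's inequality gives
\[
 \Pr\Bigl\{\Bigl|\sum_j\xi_j\Bigr|\ge n\epsilon\Bigr\}
 \le2\exp(-n\theta\epsilon+nv_ne^\theta).
\]
Let $n\to\infty$ and then $\theta\to\infty$.
\end{IEEEproof}

\begin{thm}\label{thm:upper}
Let $1\le b_T=o(T)$. On every simulator $g$, SFTAL has $\err_T(g)\le e^{-b_T}$ for
all large $T$. If the law of $g$ is not binding, then
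$T^{-1}\ln\err_T(g)\to-\infty$.
\end{thm}
\begin{IEEEproof}
Choose $\epsilon>0$ so that $2\epsilon$ is smaller than every nonzero $|J^\pi-K|$
and every nonzero $|V^\pi-V^{\pi'}|$. Choose $H$ with
$\beta^H,\gamma^H\le\epsilon/2$. Then
\[
 |\hat J^\pi-J^\pi|\le\max_{t<H}|\hat c_t^\pi-E^\pi[c_t]|+\epsilon/2,
\]
and likewise for $\hat V^\pi$. Under $\pi$, both $r_t$ and $c_t$ are fixed Borel
functions of $(w_0,\ldots,w_t)$. Whenever $n_t\ge1$, we have
$n_t\ge T/(4|\Pi|(t+1)^3)$. Let $G$ be the event that all $\hat J^\pi$ and
$\hat V^\pi$ are within $\epsilon$ of their targets. Lemma~\ref{lem:strat} and a
union bound give $T^{-1}\ln\Pr\{G^c\}\to-\infty$.

Let $T$ be so large that $\sigma_T\le\epsilon$. On $G$, the set $\hat\Pi$ contains
every strictly feasible policy and no infeasible one, and the estimates order
distinct values correctly. So on $G$ the answer is correct if $P$ is unsolvable or
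if $\hat\Pi$ contains an optimal policy. This covers every law that is not binding.

For a binding law, fix an optimal $\pi$. Omitted periods contribute zero, so
$E[\hat J^\pi]\le J^\pi=K$. The estimate is a sum of independent terms whose
squared ranges add up to at most $C/T$, where
$C=4|\Pi|\sum_t\beta^{2t}(t+1)^3$. Hoeffding's inequality~\cite{hoeffding} yields
\[
 \err_T(g)\le\Pr\{G^c\}+e^{-2\sigma_T^2T/C}=\Pr\{G^c\}+e^{-2\sqrt{b_TT}/C}.
\]
Both terms are eventually at most $e^{-2b_T}$, and $2e^{-2b_T}\le e^{-b_T}$.
\end{IEEEproof}

With $b_T=\sqrt T$, the Borel--Cantelli lemma shows that the answer is almost
surely correct for all large $T$. Ties in value and policies on the boundary are
allowed.

For the converse we need the costs to be random, since a deterministic cost can
equal $K$ without causing any difficulty. We assume that
\begin{equation}\label{eq:support}
 P(s,(x',r,c))>0\quad\Longrightarrow\quad P(s,(x',r,1))>0 .
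\end{equation}
This holds, for example, if $P$ has full support.

\begin{thm}\label{thm:lower}
Fix a consistent algorithm and a solvable law $P$ satisfying~(\ref{eq:support}).
\begin{itemize}
\item[(a)] For every sequence $h_T\to\infty$, some simulator $g$ with law $P$ has
$\err_T(g)>e^{-Th_T}$ for infinitely many $T$.
\item[(b)] If $P$ is binding, some simulator $g$ with law $P$ has
$\limsup_{T\to\infty}T^{-1}\ln\err_T(g)=0$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
We apply Baire's theorem. The algorithm may call points of a null set with
positive probability, so we first fix the simulator on such a set. For each $T$,
each $t\le T$ and each string in $\Y^{t-1}$, the $t$th call made after observing
that string is a random point determined by the internal randomness. (Define it
arbitrarily if the algorithm has stopped.) There are countably many such random
points. Let $\mathcal N$ be a null Borel set that carries the singular parts of
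all their distributions.

Fix a simulator $g_*$ with law $P$. Let $\mathcal G$ be the set of simulators with
law $P$ that equal $g_*$ on $\mathcal N$, identifying those at distance zero. The
space $(\mathcal G,d)$ is complete: a Cauchy sequence converges in measure to a
Borel map with law $P$, which can be redefined on $\mathcal N$.

For a fixed $T$, runs on $g,g'\in\mathcal G$ with the same internal randomness
differ only if one of finitely many of these random points lies in $\{g\ne g'\}$.
This set misses $\mathcal N$. By absolute continuity, the probability that the runs
differ tends to zero with $d(g,g')$. So $\err_T$ is well defined and continuous on
$\mathcal G$.

Let $P^1$ be the law obtained from $P$ by replacing every cost with $1$, and let
$p$ be the smallest positive entry of $P$. By~(\ref{eq:support}), $pP^1\le P$. In
Lemma~\ref{lem:hide} we always take $F$ to be the event that the answer is outside
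$\Opt(P)$.

(a) The sets
$U_m=\{g\in\mathcal G:\err_T(g)>e^{-Th_T}\text{ for some }T\ge m\}$ are open, so it
suffices to show that they are dense. Take $g_0\in\mathcal G$ and a constant
$\kappa\in(0,p]$. Let $g$ have law $P^1$ and equal $g_*$ on $\mathcal N$. Its only
correct answer is $\bot$, so consistency gives $\Pr_g\{F\}\ge1/2$ for large $T$.
Lemma~\ref{lem:hide} with $\epsilon=\kappa^T/4$ gives $g'\in\mathcal G$ with
\[
 d(g',g_0)\le(2|S|+1)\kappa,\qquad\err_T(g')\ge\kappa^T/4 .
\]
For large $T$ we have $\kappa^T/4>e^{-Th_T}$, and then $g'\in U_m$. Since $\kappa$
can be arbitrarily small, $U_m$ is dense.

(b) Now let $U_m=\{g\in\mathcal G:\err_T(g)>e^{-T/m}\text{ for some }T\ge m\}$.
Take $g_0\in\mathcal G$ and $0<\eta<p/m$. Obtain $g$ from $g_0$ by changing the cost
to $1$ on a fraction $\eta$ of each set $\{w:g_0(s,w)=y\}$, avoiding $\mathcal N$.
Then $d(g,g_0)\le\eta|S|$, and $g$ has law
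\begin{equation}\label{eq:peta}
 P_\eta=(1-\eta)P+\eta P^1 .
\end{equation}
Transitions are unchanged, so every $\pi\in\Opt(P)$ has
$J^\pi(P_\eta)=K+\eta(1-K)>K$. Thus $\Opt(P_\eta)$ and $\Opt(P)$ are disjoint, and
again $\Pr_g\{F\}\ge1/2$ for large $T$.

Since $P_\eta\le(1+\eta/p)P$, Lemma~\ref{lem:hide} applies with
$\kappa=e^{-\eta/p}$ and $\epsilon=\min\{\eta,\kappa^T/4\}$. It gives
$g'\in\mathcal G$ with
\[
 d(g',g_0)\le(2|S|+1)\eta,\qquad\err_T(g')\ge e^{-T\eta/p}/4 .
\]
For large $T$ this puts $g'$ in $U_m$. Hence every $U_m$ is open and dense, and any
$g\in\bigcap_mU_m$ proves (b).
\end{IEEEproof}

A binding law satisfying~(\ref{eq:support}) always exists: let every cost be an
independent Bernoulli variable with mean $K$. An algorithm that converged
exponentially on every simulator would be consistent. By part (b) there is no such
algorithm, even if the exponent may depend on the simulator.

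\subsection{The GAC algorithm performance}

\begin{thm}\label{thm:conf}
For every fixed-confidence algorithm and every simulator $g$ with law $P$,
\[
 \liminf_{\delta\to0}\frac{E_g[\tau_\delta]}{\ln(1/\delta)}\ge\frac1{\Gamma(P)},
\]
where $1/0=\infty$. GAC is a fixed-confidence algorithm, and for it the ratio
converges to $1/\Gamma(P)$ on every simulator.
\end{thm}
\begin{IEEEproof}
\emph{Lower bound.} Fix $\Gamma'>\Gamma(P)$ and $\eta\in(0,1)$ with
$(1-\eta)\Gamma'>\Gamma(P)$. Let $u$ be uniform on $\supp P$. For every answer $i$
and every $q$, definition~(\ref{eq:gamma}) provides $Q\in W_i$ with
\[
 \langle(1-\eta)q+\eta u,\ \ell_Q\rangle<(1-\eta)\Gamma'.
\]
This $\ell_Q$ is finite and satisfies $\langle q,\ell_Q\rangle<\Gamma'$, so the
latter inequality persists in a neighborhood of $q$. By compactness there is a
finite set $W_i'\subseteq W_i$ with
\begin{equation}\label{eq:cover}
 \min_{Q\in W_i'}\langle q,\ell_Q\rangle<\Gamma'\qquad\text{for all }q .
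\end{equation}

Extend $\ell_Q$ by zero outside $\supp P$. Then $\kappa=e^{-\ell_Q}$ satisfies
$\kappa P=\min\{P,Q\}\le Q$. Let $F_i$ be the event of stopping with answer $i$.
For $Q\in W_i'$, it has probability at most $\delta$ on every simulator with law
$Q$. Lemma~\ref{lem:hide}, with $\epsilon\to0$, therefore gives
\[
 E_g\Bigl[\one_{F_i}\exp\Bigl(-\sum_{t\le\tau_\delta}\ell_Q(s_t,y_t)\Bigr)\Bigr]
 \le\delta .
\]
Suppose that $\tau_\delta\le n$. Applying~(\ref{eq:cover}) to the empirical
distribution of those $(s_t,y_t)$ that lie in $\supp P$ shows that the sum in the
exponent is at most $\Gamma'n$ for some $Q\in W_i'$. (It is zero if there are no
such calls.) Summing over $Q$ and $i$, we get
\[
 \Pr\nolimits_g\{\tau_\delta\le n\}\le\delta\,e^{\Gamma'n}\sum_i|W_i'| .
\]
For $n=(1-\eta)\ln(1/\delta)/\Gamma'$ this tends to zero with $\delta$. The lower
limit is thus at least $(1-\eta)/\Gamma'$. Let $\eta\downarrow0$ and then
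$\Gamma'\downarrow\Gamma(P)$.

\emph{Error probability of GAC.} Suppose that the answer $i$ of a certificate is
wrong, that is, $P\in W_i$. The $m$th call of a round returns $y_m$ with
probability at most $\min\{1,P(s_m,y_m)/|B_m|\}$. By~(\ref{eq:cert}), a match has
probability at most $b$, so $E_g[Z]\le1$. The product along a track is then a
nonnegative supermartingale starting at $1$. By Ville's inequality~\cite{ville}, it
ever reaches a level $z$ with probability at most $1/z$. Conditioning on the pilot,
the error probability is at most $\delta/2+\sum_{j\ge1}2^{-j-1}\delta=\delta$.

\emph{Good certificates exist.} If $\Gamma(P)=0$, the lower bound already gives the
limit. Otherwise fix $0<\Gamma''<\Gamma(P)$, and choose $i$ and $q$ with
$\langle q,\ell_Q\rangle\ge\Gamma''$ for all $Q\in W_i$. For a large integer $k$,
list each $(s,y)\in\supp P$ exactly $\lceil kq(s,y)\rceil$ times. The list has
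length $n\le k+|S||\Y|$.

Attach to $(s,y)$ a finite union $B_{s,y}$ of dyadic intervals that approximates
$\{w:g(s,w)=y\}$ in measure. With $k$ fixed, take the approximations so close that
a match has probability at least $1-1/k$ and
$|\ln(|B_{s,y}|/P(s,y))|\le1/n$ for all listed $(s,y)$. Then
\[
 \min\{1,Q(s,y)/|B_{s,y}|\}\le e^{1/n-\ell_Q(s,y)},
\]
so the product in~(\ref{eq:cert}) is at most $e^{1-k\Gamma''}$ for all $Q\in W_i$.
Any rational $b$ with $k\Gamma''-2\le\ln(1/b)\le k\Gamma''-1$ completes a
certificate. Since $\ln Z\ge-\ln2+\one\{\text{match}\}\ln(1/b)$, its rate is at least
\[
 \frac{(1-1/k)(k\Gamma''-2)-\ln2}{k+|S||\Y|}.
\]
Letting $k\to\infty$ and $\Gamma''\uparrow\Gamma(P)$ gives
$\sup_j\rho_j(g)\ge\Gamma(P)$.

\emph{Expected number of calls.} Fix $j$ with $\rho_j=\rho_j(g)>0$. It is short for
all small $\delta$. The pilot uses at most
$L^2\lceil\sqrt\Lambda\rceil=o(\Lambda)$ calls. For a short certificate,
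$\ln Z\in[-1,L]$. By Hoeffding's inequality, the probability that some pilot
average differs from its rate by more than $1/L$ is at most
\[
 2L\exp\bigl(-2\sqrt\Lambda/(L^2(L+1)^2)\bigr)=o(1/L).
\]

Outside this event, $\rho_{\hat\jmath}\ge\rho_j-2/L>0$. The logarithm of the main
product is then a random walk with positive drift and increments at most $L$. By
Wald's identity, it reaches $\Lambda+\ln2$ after at most
$(\Lambda+\ln2+L)/(\rho_j-2/L)$ of its own calls in expectation. Interleaving the
backups multiplies this by at most $L/(L-1)$.

On the exceptional event we use backup $j$, which is independent of the pilot. By
Wald's identity it needs $O(\Lambda)$ of its own calls in expectation, and it
receives one call in every $2^jL$. This event therefore contributes
$o(1/L)\cdot O(L\Lambda)=o(\Lambda)$. We conclude that
$\limsup E_g[\tau_\delta]/\Lambda\le1/\rho_j$, and we take the supremum of $\rho_j$.
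\end{IEEEproof}

\subsection{Evaluation of the constant}
\label{sec:explicit}

The next lemma finds a good $q$ for a single discounted inequality.

\begin{lem}\label{lem:tilt}
Fix a policy $\pi$, a factor $\alpha\in(0,1)$ and a function $u:\Y\to[0,1]$. Let
$y_t$ be the outcome in period $t$, and put
$U(Q)=(1-\alpha)\sum_{t\ge0}\alpha^tE_Q^\pi[u(y_t)]$. For $0<k<U(P)$, the equation
\[
 (1-\alpha)\sum_{t\ge0}\alpha^te^{-\lambda(t+1)}E_P^\pi[u(y_t)]=k
\]
has a unique root $\lambda>0$, and $\lambda\ge(1-\alpha)(U(P)-k)$. Moreover, there
is a probability vector $q$ on $\supp P$ such that
$\langle q,\ell_Q\rangle\ge\lambda$ whenever $U(Q)\le k$.
\end{lem}
\begin{IEEEproof}
The left side decreases continuously and strictly from $U(P)$ to $0$, which gives
the root. From $1-e^{-z}\le z$ we get
$U(P)-k\le\lambda(1-\alpha)\sum_t(t+1)\alpha^t=\lambda/(1-\alpha)$.

Give a finite path $\omega=(s_0,y_0,\ldots,s_t,y_t)$ of $\pi$ from $x_0$ the length
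$n(\omega)=t+1$ and the weight
\[
 m_Q(\omega)=(1-\alpha)\alpha^tu(y_t)\prod_{j=0}^tQ(s_j,y_j).
\]
Then $U(Q)=\sum_\omega m_Q(\omega)$. By the choice of $\lambda$,
$\nu(\omega)=e^{-\lambda n(\omega)}m_P(\omega)/k$ is a probability distribution,
and its mean length $\bar n$ is finite. Let $\bar n\,q(s,y)$ be the expected number
of occurrences of $(s,y)$ under $\nu$.

We may assume that $\langle q,\ell_Q\rangle<\infty$. Since $Q\ge Pe^{-\ell_Q}$ on
$\supp P$, Jensen's inequality gives
\[
 U(Q)\ge k\,E_\nu\exp\Bigl(\lambda n(\omega)-\sum_j\ell_Q(s_j,y_j)\Bigr)
 \ge k\exp\bigl(\bar n(\lambda-\langle q,\ell_Q\rangle)\bigr).
\]
So $U(Q)\le k$ forces $\langle q,\ell_Q\rangle\ge\lambda$.
\end{IEEEproof}

Put $\lambda_\pi=0$ if $J^\pi=K$, and otherwise define $\lambda_\pi>0$ by
\begin{align*}
 (1-\beta)\sum_{t\ge0}\beta^te^{-\lambda_\pi(t+1)}E^\pi[c_t]&=K
   &&\text{if }J^\pi>K,\\
 (1-\beta)\sum_{t\ge0}\beta^te^{-\lambda_\pi(t+1)}E^\pi[1-c_t]&=1-K
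   &&\text{if }J^\pi<K.
\end{align*}
This number depends on the CMDP only through the expected one-period costs of
$\pi$. By the lemma, $\lambda_\pi\ge(1-\beta)|J^\pi-K|$.

\begin{thm}\label{thm:explicit}
\begin{itemize}
\item[(a)] If $P$ is unsolvable, then
$1/\Gamma(P)\le\sum_{\pi\in\Pi}1/\lambda_\pi$. Equality holds if some state
$x^\circ$ is absorbing with cost $0$ under every action, and no pair $(x,a)$ with
$x\ne x^\circ$ is visited with positive probability by two policies of $\Pi$.
\item[(b)] If $P$ has a unique optimal policy $\pi^*$ and $J^{\pi^*}<K$, then
\[
 \frac1{\Gamma(P)}\le\frac1{\lambda_{\pi^*}}+\sum_{\pi\ne\pi^*}
 \frac1{\max\{\lambda_\pi\one\{J^\pi>K\},\ (1-\gamma)(V^{\pi^*}-V^\pi)/4\}}<\infty .
\]
The first inequality is an equality if $\Pi=\{\pi^*\}$ and some state $x^\circ$ is
absorbing with cost $1$ under every action.
\item[(c)] If $P$ is binding, then $\Gamma(P)=0$.
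\end{itemize}
In (a) and (b), the state $x^\circ$ need not be reachable from $x_0$.
\end{thm}
\begin{IEEEproof}
Suppose that $W_i$ is covered by finitely many sets, and that
$\langle q_j,\ell_Q\rangle\ge\mu_j>0$ on the $j$th. Choosing $q$ proportional to
$\sum_jq_j/\mu_j$ in~(\ref{eq:gamma}) shows that
\begin{equation}\label{eq:sum}
 1/\Gamma(P)\le\sum_j1/\mu_j .
\end{equation}

(a) The set $W_\bot$ is the union of the sets $\{Q:J^\pi(Q)\le K\}$.
Lemma~\ref{lem:tilt} with $u=c$ and~(\ref{eq:sum}) give the inequality.

For equality, let $S_\pi$ be the set of pairs $(x,a)$ with $x\ne x^\circ$ that
$\pi$ visits with positive probability. Define $Q_\pi$ to equal $P$ outside
$S_\pi$. On $S_\pi$, it follows $P$ with probability $e^{-\lambda_\pi}$, and
otherwise moves to $x^\circ$ with cost $0$ and any fixed reward. A positive cost in
period $t$ requires that the first $t+1$ steps lie in $S_\pi$ and that none of them
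is replaced. The equation for $\lambda_\pi$ therefore gives $J^\pi(Q_\pi)=K$, so
$Q_\pi\in W_\bot$.

The function $\ell_{Q_\pi}$ is at most $\lambda_\pi$ on $S_\pi\times\Y$ and zero
elsewhere. The sets $S_\pi$ are disjoint, so for every $q$,
\[
 \min_\pi\langle q,\ell_{Q_\pi}\rangle\le\min_\pi\lambda_\pi\,q(S_\pi\times\Y)
 \le\Bigl(\sum_\pi1/\lambda_\pi\Bigr)^{-1}.
\]
An answer $i\ne\bot$ contributes zero to~(\ref{eq:gamma}), because $P\in W_i$.

(b) If $Q\in W_{\pi^*}$, then either $J^{\pi^*}(Q)>K$, or some $\pi\ne\pi^*$ has
$J^\pi(Q)\le K$ and $V^\pi(Q)>V^{\pi^*}(Q)$. Lemma~\ref{lem:tilt} with $u=1-c$ covers
the first case with $\mu=\lambda_{\pi^*}$.

By uniqueness, each $\pi\ne\pi^*$ has $J^\pi>K$ or $V^\pi<V^{\pi^*}$ under $P$. If
$J^\pi>K$, its case is covered by $\{J^\pi(Q)\le K\}$ with $\mu=\lambda_\pi$. If
$V^\pi<V^{\pi^*}$, let $v$ be the midpoint of these two values. Its case is then
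covered by the two sets $\{V^{\pi^*}(Q)\le v\}$ and $\{V^\pi(Q)\ge v\}$. The lemma,
with $u=r$ and with $u=1-r$, gives $\mu\ge(1-\gamma)(V^{\pi^*}-V^\pi)/2$ for each.
Take the better option for every $\pi$ and apply~(\ref{eq:sum}).

For equality, take $\lambda>\lambda_{\pi^*}$. Let $Q$ follow $P$ with probability
$e^{-\lambda}$ at every pair outside $x^\circ$, and otherwise move to $x^\circ$ with
cost $1$. The computation in (a), applied to $1-c$, gives
$1-J^{\pi^*}(Q)<1-K$. Thus $Q\in W_{\pi^*}$ and $\ell_Q\le\lambda$. Since also
$P\in W_\bot$, we get $\Gamma(P)\le\lambda$. Let $\lambda\downarrow\lambda_{\pi^*}$.

(c) For $\eta\in(0,1)$, the law $P_\eta$ in~(\ref{eq:peta}) belongs to $W_i$ for every
$i\in\Opt(P)$, and $\ell_{P_\eta}\le-\ln(1-\eta)$. Let $\eta\to0$. For every other
answer, $P\in W_i$.
\end{IEEEproof}

The gain over independent sampling is visible with one state and one policy. Let
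$\mathcal R=\{0\}$, $\mathcal C=\{0,1\}$ and $K=1/2$, and let the cost be $1$ with
probability $1/2+\Delta$, where $0<\Delta<1/2$. Putting $q$ on the outcome of cost
$1$, and taking $Q$ to be a fair coin, shows that $\Gamma=\ln(1+2\Delta)$. An
algorithm that sees only independent outcomes needs asymptotically at least
$\ln(1/\delta)/\mathrm{kl}(1/2+\Delta,1/2)$ calls~\cite[Lemma 1]{kcg}, where
$\mathrm{kl}$ is the Bernoulli divergence. For small $\Delta$, choosing the random
numbers thus reduces the coefficient of $\ln(1/\delta)$ from about $1/(2\Delta^2)$
to about $1/(2\Delta)$, whichever measurable set produces the cost $1$.

\section{Concluding Remarks}
\label{sec:conc}

All limits above are taken with the simulator fixed. The point at which they take
effect depends on how well it can be approximated by step functions, and we claim
no improvement that is uniform over simulators. GAC serves to identify the optimal
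number of calls; we have not tried to make its computation efficient.

The proof of Theorem~\ref{thm:upper} uses only boundedness and measurability, so it
also applies to Borel state and action spaces with arbitrary rewards and costs in
$[0,1]$. Theorems~\ref{thm:lower}, \ref{thm:conf} and~\ref{thm:explicit} are proved
for finite outcome sets. Extending the exact constant to continuous outcomes, and
bounding the lower-order terms for regular simulators, remain open.

\begin{thebibliography}{99}

\bibitem{marjani} A. Al Marjani and A. Proutiere, ``Adaptive sampling for best
policy identification in Markov decision processes,'' in \emph{Proc. ICML}, 2021.

\bibitem{altman} E. Altman, \emph{Constrained Markov Decision Processes}.
Chapman \& Hall/CRC, 1999.

\bibitem{bakhvalov} N. S. Bakhvalov, ``On the approximate calculation of multiple
integrals,'' \emph{J. Complexity}, vol. 31, 2015 (Russian original, 1959).

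\bibitem{chang} H. S. Chang, ``Sleeping experts and bandits approach to constrained
Markov decision processes,'' arXiv preprint, Dec. 2014.

\bibitem{chernoff} H. Chernoff, ``Sequential design of experiments,''
\emph{Ann. Math. Statist.}, vol. 30, 1959.

\bibitem{cover} T. M. Cover, ``On determining the irrationality of the mean of a
random variable,'' \emph{Ann. Statist.}, vol. 1, 1973.

\bibitem{dk} R. Degenne and W. M. Koolen, ``Pure exploration with multiple correct
answers,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{dembo} A. Dembo and Y. Peres, ``A topological criterion for hypothesis
testing,'' \emph{Ann. Statist.}, vol. 22, 1994.

\bibitem{devroye} L. Devroye, ``Any discrimination rule can have an arbitrarily bad
probability of error for finite sample size,'' \emph{IEEE Trans. Pattern Anal.
Mach. Intell.}, vol. 4, 1982.

\bibitem{gk} A. Garivier and E. Kaufmann, ``Optimal best arm identification with
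fixed confidence,'' in \emph{Proc. COLT}, 2016.

\bibitem{glynn} P. Glynn and S. Juneja, ``A large deviations perspective on ordinal
optimization,'' in \emph{Proc. Winter Simulation Conf.}, 2004.

\bibitem{haber} S. Haber, ``A modified Monte-Carlo quadrature,''
\emph{Math. Comp.}, vol. 20, 1966.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded
random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.

\bibitem{hunter} S. R. Hunter and R. Pasupathy, ``Optimal sampling laws for
stochastically constrained simulation optimization on finite sets,''
\emph{INFORMS J. Comput.}, vol. 25, 2013.

\bibitem{kcg} E. Kaufmann, O. Capp\'e, and A. Garivier, ``On the complexity of
best-arm identification in multi-armed bandit models,''
\emph{J. Mach. Learn. Res.}, vol. 17, 2016.

\bibitem{kollman} C. Kollman, K. Baggerly, D. Cox, and R. Picard, ``Adaptive
importance sampling on discrete Markov chains,'' \emph{Ann. Appl. Probab.},
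vol. 9, 1999.

\bibitem{liwan} Z. Li and Y. Wan, ``Large deviations in ranking and selection:
Limits and value of targeting rate-optimal sample allocations,''
arXiv:2611.41669, 2026.

\bibitem{pegasus} A. Y. Ng and M. I. Jordan, ``PEGASUS: A policy search method for
large MDPs and POMDPs,'' in \emph{Proc. UAI}, 2000.

\bibitem{owen} A. B. Owen, ``Monte Carlo variance of scrambled net quadrature,''
\emph{SIAM J. Numer. Anal.}, vol. 34, 1997.

\bibitem{shekhar} S. Shekhar, Z. Xu, Z. Lipton, P. Liang, and A. Ramdas,
``Risk-limiting financial audits via weighted sampling without replacement,''
in \emph{Proc. UAI}, 2023.

\bibitem{ville} J. Ville, \emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, 1939.

\bibitem{zhu} T. Zhu, Y. Wu, and Z. Zheng, ``Selection of the best policy under
fairness constraints for subpopulations,'' arXiv:2605.09945, 2026.

\end{thebibliography}

\end{document}
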